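# Optimal Consistency Rates in $L_2$-penalty Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge-Mallows and ridge-jackknife model averaging combine $M$ least squares fits on $K$ covariates with unrestricted weights. Zhu and Zou bounded the excess prediction error of both methods by a term of order $n^{-1/2}K^{7/2}M^{7/2}$. We determine the optimal rates. Under their boundedness and eigenvalue conditions the rate is $K/n$, and no weight rule does better in general. If the design satisfies a moment equivalence condition, the jackknife method has rate $M/n$ for $M=O(\sqrt n)$ and $K\le n^{1-\alpha}$, under arbitrary misspecification and heteroskedasticity. For $M=o(\sqrt n)$ it attains the exact minimax constant on a Gaussian class. The Mallows method can miss the rate $M/n$. For the jackknife method, we also lower the required eigenvalue of the Gram matrix of the forecasts from a constant to order $M^2/n$, and prove a penalized oracle inequality with no eigenvalue condition. The main tool is a symmetrization inequality for leave-one-out sums of low-degree statistics.

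## 1. Introduction

When several regression models are plausible, their predictions can be combined with weights chosen from the data. Two standard choices are Mallows model averaging (Hansen, 2007; Wan et al., 2010) and jackknife model averaging (Hansen and Racine, 2012). Both fit the models and choose the weights on the same sample, and both restrict the weights to a simplex. Their classical theory shows that the ratio of the attained loss to the best loss tends to one.

Learning theory asks instead for the size of the difference. For $M$ fixed predictors, competing with their best linear combination costs order $M/n$ (Tsybakov, 2003). Oracle inequalities for cross-validated combinations, such as that of van der Laan et al. (2007), allow general learners, but have a leading constant above one and compare with fits on the training folds. Same-sample aggregation was studied by Leung and Barron (2006), Bellec (2018) and Peng (2025). Peng (2026) obtained the optimal rates for convex aggregation of affine estimators and, under a stable rank condition, for linear aggregation by a truncated Mallows rule. These same-sample results concern the in-sample loss on a fixed design with errors of a common variance. Yu et al. (2026) give excess risk bounds for simplex averages of Lasso fits.

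The work closest to ours is Zhu and Zou (2023). They added an $L_2$-penalty to the two criteria, removed the weight constraint, and called the resulting methods RMMA and RJMA. Using algorithmic stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), they compared these methods, under a random design, with the best weights for the observed sample. Their Theorem 3.4 gives the rate $n^{-1/2}K^{7/2}M^{7/2}$, with a further factor $1+K^2/n^2$ for RMMA. (All rates and numbers are quoted from the arXiv version.) This rate vanishes only if $KM=o(n^{1/7})$. The theorem also requires the Gram matrix of the forecasts to have eigenvalues bounded away from zero, which for nested models forces $M$ to be bounded.

Our first aim is to find the true rate. Under the conditions of Zhu and Zou, a short argument gives $K/n$, and we show that boundedness conditions cannot give more. However, the largest model alone already attains $K/n$. Our main result removes $K$ from the rate of RJMA under a moment equivalence condition. The rate becomes $M/n$, even when $K$ is nearly of order $n$, and we identify the leading constant and match it by a lower bound. To our knowledge, no earlier result gives this rate for the out-of-sample error of unrestricted same-sample averaging.

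Our second aim is to weaken the eigenvalue condition. We show that an eigenvalue of order $M^2/n$ suffices, and that the penalty can take its place. Both aims rest on one observation. Least squares estimators are extremely close to polynomials of bounded degree in the observations. Linear combinations have the same degree, however large the weights are, so their stability is controlled by their own second moments.

Section 2 gives the definitions and the inequalities for low-degree statistics. Section 3 states the upper and lower bounds. Section 4 lists what remains open. The lemmas and remaining proofs are in the Appendix.

## 2. Consistency and Low-Degree Stability

### 2.1 Model Averaging

Let $S=\{z_i=(y_i,x_i')'\}_{i=1}^n$ be an i.i.d. sample with $x_i\in\mathbb R^K$, and let $z^*=(y^*,x^{*\prime})'$ be an independent copy of $z_1$. We assume that $\Sigma=E(x^*x^{*\prime})$ is invertible. Model $m$ uses a given set of $k_m$ covariates, and model $M$ uses all $K$. The distribution, $K$ and $M$ may depend on $n$.

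Let $\hat\theta_m\in\mathbb R^K$ be the least squares estimator of model $m$, padded with zeros, and let $\theta_m$ be its population version. Put
$$\hat\Theta=(\hat\theta_1,\dots,\hat\theta_M),\qquad \Theta=(\theta_1,\dots,\theta_M),\qquad \theta=\theta_M .$$
A superscript $-i$ means that $z_i$ is left out. The risk and the excess risk of $w\in\mathbb R^M$ are
$$F(w,S)=E_{z^*}(y^*-x^{*\prime}\hat\Theta w)^2,\qquad R(w)=F(w,S)-\inf_{v\in\mathbb R^M}F(v,S).$$
The infimum is taken for the observed sample. The Gram matrix of the forecasts is $G=\hat\Theta'\Sigma\hat\Theta$, and we write
$$\mathcal A_\nu=\{G\succeq \nu I\}.$$

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and put $|v|_A^2=v'Av$.

### 2.2 Related Concepts

An event is *overwhelming* if its complement has probability $O(n^{-c})$ for every $c>0$.

**Definition 1 (Consistency).** A weight rule $\check w$ is consistent on $\mathcal A$ with rate $\epsilon_n$ if $E[R(\check w)1_{\mathcal A\cap\mathcal E}]=O(\epsilon_n)$ for some overwhelming event $\mathcal E$.

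An exceptional event is needed because least squares can have infinite expected risk. Zhu and Zou avoid it by assuming that their eigenvalue bounds hold almost surely. Under those assumptions $R$ is at most a power of $n$ for RMMA and RJMA, so Definition 1 agrees with theirs. We use events because, for $K\ge2$, an i.i.d. design is arbitrarily close to singular with positive probability.

**Definition 2 (Moment order).** We write $U=O_*(a_n)$ if $\|U\|_{L^p}\le C_pa_n$ for every $p$, and $U=o_*(a_n)$ if $\|U\|_{L^p}/a_n\to0$ for every $p$. Such a bound holds *on* $\mathcal B$ if it holds for $U1_{\mathcal B}$.

All these bounds are uniform in indices such as $i$ and $m$. They can be multiplied, averaged and passed through conditional expectations. A maximum of at most $n$ variables of order $O_*(a_n)$ is $O_*(n^\eta a_n)$ for every $\eta>0$.

**Definition 3 (Degree).** A statistic has degree at most $D$ if it is a finite sum of functions, with finite moments, each depending on at most $D$ observations.

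Let $E_i$ integrate out $z_i$, and let $\Delta_if=f-E_if$. The Hoeffding decomposition is $f=\sum_Jf_J$, where $f_J=\prod_{i\in J}\Delta_i\prod_{i\notin J}E_i\,f$ for $J\subset\{1,\dots,n\}$. If $f$ has degree at most $D$, then $f_J=0$ for $|J|>D$.

### 2.3 Relationship between Degree and Stability

For statistics $g_1,\dots,g_n$, define
$$\Psi_g(t)=\sum_{i=1}^n\sum_{J\ni i}t^{|J|-1}(g_i)_J .$$
Then $\Psi_g(1)=\sum_i\Delta_ig_i$. If $\Delta_ig_i=\Delta_if$ for all $i$, then $(g_i)_J=f_J$ whenever $i\in J$, and hence
$$f-Ef=\int_0^1\Psi_g(t)\,dt. \tag{1}$$

**Theorem 2.1.** *Let $f,g_1,\dots,g_n$ have degree at most $D$ and take values in a finite-dimensional normed space. Let $\varepsilon_i$ be independent random signs. There is a constant $C_D$, depending only on $D$, such that for $p\ge1$ and $t\in[0,1]$,*
$$\|\Psi_g(t)\|_{L^p}\le C_D\Big\|\sum_i\varepsilon_ig_i\Big\|_{L^p},\qquad \Big\|\sum_i\varepsilon_i\Delta_if\Big\|_{L^p}\le C_D\|f\|_{L^p}.$$

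*Proof.* Let $0<t<1$, and let $\pi_i$ be independent Bernoulli$(t)$ variables. Form $S_\pi$ by keeping $z_i$ if $\pi_i=1$ and redrawing it otherwise. Since $E[f_J(S_\pi)\mid S,\pi]=f_J(S)\prod_{j\in J}\pi_j$, we have
$$t(1-t)\Psi_g(t)=E\Big[\sum_i(\pi_i-t)g_i(S_\pi)\,\Big|\,S\Big].$$
The sample $S_\pi$ has the law of $S$ and is independent of $\pi$. Let $\tilde\pi$ be an independent copy of $\pi$. Jensen's inequality gives
$$t(1-t)\|\Psi_g(t)\|_{L^p}\le\Big\|\sum_i(\pi_i-\tilde\pi_i)g_i\Big\|_{L^p}=\Big\|\sum_i\varepsilon_i|\pi_i-\tilde\pi_i|g_i\Big\|_{L^p}\le\Big\|\sum_i\varepsilon_ig_i\Big\|_{L^p}.$$
The polynomial $\Psi_g$ has degree below $D$. Lagrange interpolation at $D$ fixed points of $(0,1)$ proves the first inequality.

For $V\subset\{1,\dots,n\}$, redraw in the same way only the observations indexed by $V$. This shows that the polynomial $\sum_Jt^{|J\cap V|}f_J$ has $L^p$ norm at most $\|f\|_{L^p}$ for $t\in[0,1]$. Its derivative at $t=1$ is $\sum_{i\in V}\Delta_if$, which by interpolation has norm at most $C_D\|f\|_{L^p}$. Apply this to $V=\{i:\varepsilon_i=1\}$ and to its complement. ∎

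At $t=1$, the first inequality says that a leave-one-out sum can be symmetrized like a hold-out sum. The second bounds the total influence of the observations by the size of the statistic. They are product-space versions of inequalities of Pisier and Bernstein–Markov type on the discrete cube (Hytönen and Naor, 2013; Eskenazis and Ivanisvili, 2020). The resampling identity is adapted from Ivanisvili et al. (2020), and the extrapolation in $t$ follows Eskenazis and Ivanisvili.

In a Euclidean space and for $p\ge2$, Khintchine's inequality places $\|\sum_i\varepsilon_iv_i\|_{L^p}$ between $1$ and $\sqrt p$ times $(\sum_i|v_i|^2)^{1/2}$. In that case Theorem 2.1 gives
$$\|\Psi_g(t)\|_{L^p}\le C\Big\|\Big(\sum_i|g_i|^2\Big)^{1/2}\Big\|_{L^p},\qquad \Big\|\Big(\sum_i|\Delta_if|^2\Big)^{1/2}\Big\|_{L^p}\le C\|f\|_{L^p}. \tag{2}$$

## 3. Rates for $L_2$-penalty Model Averaging

### 3.1 Weight Selection Criteria

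Let $y=(y_1,\dots,y_n)'$ and $\kappa=(k_1,\dots,k_M)'$. Let $\hat\Omega$ and $\bar\Omega$ have $i$-th rows $x_i'\hat\Theta$ and $x_i'\hat\Theta^{-i}$. For $\lambda_n\ge0$, the RMMA and RJMA weights are
$$\hat w=\arg\min_w\{|y-\hat\Omega w|^2+2\sigma^2w'\kappa+\lambda_n|w|^2\},\qquad \bar w=\arg\min_w\{|y-\bar\Omega w|^2+\lambda_n|w|^2\}.$$
Here $\sigma^2$ is meant to be the error variance, although our upper bounds allow any fixed value. A fit or weight vector that is not uniquely defined is set to zero.

### 3.2 Consistency Rates

Fix $\alpha\in(0,1)$. We use one or the other of the following assumptions, with constants independent of $n$.

**Assumption 1.** $\Sigma\succeq I/L$, and almost surely $|x^*|^2\le LK$ and $|y^*|\le L$.

**Assumption 2.** For every $p\ge2$ there is $L_p$ such that $\|y^*\|_{L^p}\le L_p$ and $\|a'x^*\|_{L^p}\le L_p\|a'x^*\|_{L^2}$ for all $a\in\mathbb R^K$.

Assumptions 1 and 2 of Zhu and Zou imply our Assumption 1. Their Assumption 3 implies that $\mathcal A_\nu$ holds almost surely for a fixed $\nu>0$, and so that $M\le K$. Their Assumption 4 requires $\lambda_n=O(M\log n)$.

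Our Assumption 2 covers sub-Gaussian and log-concave designs with any invertible $\Sigma$. Neither assumption restricts the form of the conditional mean or variance of $y^*$.

**Theorem 3.1.**

1. *Suppose that Assumption 1 holds, $\nu>0$ is fixed, $MK\le n^{1-\alpha}$ and $\lambda_n=O(\sqrt{nK})$. Then RMMA and RJMA are consistent on $\mathcal A_\nu$ with rate $K/n$.*
2. *Let $M=2\le K\le n^{1-\alpha}$. There are an absolute constant $c>0$, two models, and two distributions satisfying Assumption 1 and $P(\mathcal A_c)\to1$, with the following property. For large $n$, every weight rule $\check w$ has $P\{R(\check w)\ge cK/n\}\ge c$ under one of the two distributions.*

Part 1 improves Theorem 3.4 of Zhu and Zou throughout the range in which their rate vanishes. Part 2 shows that removing $K$ requires a different assumption. The next theorem is our main result. Put $F_\lambda(w)=F(w,S)+\lambda_n|w|^2/n$.

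**Theorem 3.2.** *Suppose that Assumption 2 holds. Let $\nu=\nu_n\ge0$ satisfy $\lambda_n+n\nu>0$, and suppose that*
$$\beta=1+\frac{M^2}{\lambda_n+n\nu}\qquad\text{satisfies}\qquad \beta(K+\lambda_n+\beta M)\le n^{1-\alpha}.$$
*Then there is an overwhelming event $\mathcal E$ such that, on $\mathcal A_\nu\cap\mathcal E$,*
$$F_\lambda(\bar w)-\inf_{w\in\mathbb R^M}F_\lambda(w)=O_*\Big(\frac{\beta M}n\Big). \tag{3}$$
*If $\nu>0$, then on the same event*
$$R(\bar w)=O_*\Big(\frac{\beta M}n+\frac{\lambda_n^2}{n^2\nu}\Big(1+\frac K{n\nu}\Big)\Big). \tag{4}$$

Substituting particular values of $\nu$ and $\lambda_n$, and decreasing $\alpha$ if necessary, gives the following.

**Corollary 1.** *Suppose that Assumption 2 holds and $K,M\le n^{1-\alpha}$.*

1. *If $\nu>0$ is fixed, $M=O(\sqrt n)$ and $\lambda_n=O(\sqrt{nM})$, then RJMA is consistent on $\mathcal A_\nu$ with rate $M/n$.*
2. *If $\lambda_n=0$ and $\nu=cM^2/n$ for a fixed $c>0$, then it is again consistent on $\mathcal A_\nu$ with rate $M/n$.*
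3. *Let $\lambda_n=M^{3/2}$ and $\sqrt M K+M^2\le n^{1-\alpha}$. For arbitrary candidate models there is $\zeta=O_*(1)$ such that, on an overwhelming event,*
$$F(\bar w,S)\le F(w,S)+(|w|^2+\zeta)M^{3/2}/n\qquad\text{for all }w\in\mathbb R^M .$$

Part 1 includes $\lambda_n=O(M\log n)$. Since $R$ is convex, it also covers the tuning algorithm of Zhu and Zou, which takes a data-dependent convex combination of the weights for 100 fixed values of $\lambda_n$ in $[0,M\log n]$.

Part 2 needs no signal. For example, let the errors be $N(0,\sigma^2)$ and independent of the covariates. Let the models be nested, each adding at least $d=\max(M^2,\log^2n)$ covariates. If $P_m$ is the $m$-th hat matrix and $P_0=0$, then
$$|\hat\Omega w|^2=\sum_m\Big(\sum_{l\ge m}w_l\Big)^2|(P_m-P_{m-1})y|^2\ge\frac{\sigma^2d}8|w|^2$$
on an overwhelming event, by the chi-square lower tail bound. On the overwhelming event $\mathcal E_0$ of the Appendix we have $G\succeq\hat\Omega'\hat\Omega/(2n)$. So the event in part 2 is overwhelming for $c=\sigma^2/16$, whatever the regression function. When $\theta=0$, the largest model has excess risk of order $K/n$, while the jackknife weights achieve $M/n$.

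The events can be removed by a safeguard. Suppose that $\mathcal A_\nu$ is overwhelming and that the eigenvalues of $\Sigma$ lie in $[c,n]$. Set $\bar w=0$ whenever $|\hat\Theta\bar w|>n$. Then $R$ is at most a power of $n$, and $\bar w$ is unchanged on an overwhelming event. Parts 1 and 2 therefore give $E R(\bar w)=O(M/n)$.

### 3.3 The Exact Constant and Optimality

Let $r^*=y^*-x^{*\prime}\theta$ and $\gamma^*=\Theta'x^*$. With $+$ denoting the Moore–Penrose inverse, define
$$d_n=E\big[r^{*2}\,\gamma^{*\prime}\{E(\gamma^*\gamma^{*\prime})\}^+\gamma^*\big].$$

**Theorem 3.3.** *Suppose that Assumption 2 holds and $P(\mathcal A_\nu)\to1$ for a fixed $\nu>0$. Let $K\le n^{1-\alpha}$, $M=o(\sqrt n)$ and $\lambda_n=o(\sqrt{nM})$. Then, for an overwhelming event $\mathcal E$,*
$$E[R(\bar w)1_{\mathcal A_\nu\cap\mathcal E}]=\frac{d_n+o(M)}n .$$
*If $E(r^{*2}\mid x^*)=\sigma^2$, then $d_n=\sigma^2M+o(M)$.*

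**Theorem 3.4.** *Fix $\sigma>0$, and let $2\le M\le K\le n^{1-\alpha}$. There are $M$ models and a class $\mathcal P_n$ of Gaussian linear regressions with error variance $\sigma^2$ such that, uniformly over $\mathcal P_n$, Assumption 2 holds and $\mathcal A_{1/500}$ is overwhelming, and*
$$\inf_{\check w}\sup_{\mathcal P_n}E\min\{R(\check w),1\}\ge(1-o(1))\frac{\sigma^2M}n .$$

Theorem 3.3 applies along every sequence of distributions in $\mathcal P_n$. Under its conditions on $M$ and $\lambda_n$, RJMA therefore attains this lower bound, including the constant. The last theorem shows that RMMA is rate optimal in a smaller range.

**Theorem 3.5.** *Let $2\le M\le K\le n^{1-\alpha}$.*

1. *Under Assumption 2 and for fixed $\nu>0$, RMMA is consistent on $\mathcal A_\nu$ with rate $M/n+(MK^2+\lambda_n^2)/n^2$.*
2. *Let $K^2/n\to\infty$ and $\lambda_n=o(K)$. There are $M$ models and a homoskedastic Gaussian regression with one omitted covariate, satisfying Assumption 2 and with $\mathcal A_{1/500}$ overwhelming, in which RMMA with the true error variance has $P\{R(\hat w)\ge K^2/(4n^2)\}\to1$.*

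For bounded $M$ and $\lambda_n=O(\log n)$, RMMA is thus guaranteed the rate $1/n$ exactly when $K=O(\sqrt n)$. RJMA keeps this rate up to $K=n^{1-\alpha}$.

## 4. Concluding Remarks

With a well-conditioned Gram matrix, the optimal consistency rate is $K/n$ under boundedness and $M/n$ under moment equivalence, in the ranges stated above. RJMA attains both.

Some questions remain open. We do not know whether the factor $M^2$ in $\beta$ is necessary, and it is this factor that limits Corollary 1(1) to $M=O(\sqrt n)$. With no eigenvalue condition, our comparison is with the penalized oracle and not the unpenalized one. Finally, the degree used in the proof grows as $\alpha\to0$, so $K$ proportional to $n$ is not covered.

## Appendix A. Lemmas and Proofs

Unless stated otherwise, we replace $x_i$ by $\Sigma^{-1/2}x_i$. This changes none of $F$, $G$, $\hat\Omega$ and $\bar\Omega$. Model $m$ becomes a subspace with orthogonal projector $\Pi_m$, and
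$$\theta=E(x^*y^*),\qquad\theta_m=\Pi_m\theta,\qquad G=\hat\Theta'\hat\Theta,\qquad F(w,S)=Er^{*2}+|\hat\Theta w-\theta|^2 .$$
Under Assumption 2, Minkowski's inequality shows that every matrix $U$ determined by $S^{-i}$ satisfies
$$(E_i|U'x_i|^p)^{1/p}\le L_p\|U\|_F,\qquad p\ge2. \tag{5}$$
Under either assumption, $|x_i|=O_*(\sqrt K)$. Throughout the Appendix, $K,M\le n^{1-\alpha}$.

Let $\iota=(0,\dots,0,1)'$ and $\ell=\lambda_n/n$. Define
$$\hat G=\hat\Omega'\hat\Omega/n,\qquad\bar G=\bar\Omega'\bar\Omega/n,\qquad A=G+\ell I,\qquad\bar A=\bar G+\ell I,$$
$$s=\hat\Theta'(\theta-\hat\theta_M),\qquad\bar s=\bar\Omega'(y-\bar\Omega\iota)/n .$$
Let $w_\lambda$ minimize $F_\lambda$. Since $\hat\Omega'(y-\hat\Omega\iota)=0$, the first order conditions are
$$A(w_\lambda-\iota)=s-\ell\iota,\qquad\bar A(\bar w-\iota)=\bar s-\ell\iota,\qquad(\hat G+\ell I)(\hat w-\iota)=-\sigma^2\kappa/n-\ell\iota. \tag{6}$$

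**Lemma 1.** *Let $v_i\in\mathbb R^d$ have bounded degree, where $d\le n^{1-\alpha}$. Suppose that $|v_i|=O_*(\sqrt d)$ and $\|n^{-1}\sum_iE_i(v_iv_i')\|=O_*(1)$. Then $\|n^{-1}\sum_i\Delta_i(v_iv_i')\|=O_*(n^\eta\sqrt{d/n})$ for every $\eta>0$.*

*Proof.* For fixed vectors in dimension $d\le n$, the inequality of Rudelson (1999), in the moment form of Oliveira (2010), states that
$$\Big(E_\varepsilon\Big\|\sum_i\varepsilon_iv_iv_i'\Big\|^p\Big)^{1/p}\le C_p\sqrt{\log n}\,\max_i|v_i|\,\Big\|\sum_iv_iv_i'\Big\|^{1/2}.$$
Let $b<\infty$ be the $L^p$ norm to be bounded. Theorem 2.1 for the operator norm and the Cauchy–Schwarz inequality give $b\le Cn^\eta\sqrt{d/n}\,(C+b)^{1/2}$. We may take $\eta\le\alpha/2$. Then $n^\eta\sqrt{d/n}\le1$, so $b=O(1)$, and the claim follows. ∎

Let $\hat\Sigma=n^{-1}\sum_ix_ix_i'$ and $\hat b=n^{-1}\sum_ix_iy_i$. Define $\hat\Sigma^{-i}$ and $\hat b^{-i}$ by dropping the $i$-th term and keeping the factor $1/n$. By Lemma 1 with $v_i=x_i$, both $\|\hat\Sigma-I\|$ and $\|\hat\Sigma^{-i}-I\|$ are $O_*(n^{-\alpha/3})$. Hence, under either assumption,
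$$\mathcal E_0=\Big\{\|\hat\Sigma-I\|\le\tfrac14,\ \max_i|x_i|^2\le\tfrac n4\Big\}$$
is overwhelming. On $\mathcal E_0$ all fits are uniquely defined, $G/2\preceq\hat G\preceq2G$, and
$$|\hat\theta_m-\theta_m|\le2\Big|\frac1n\sum_i\Pi_mx_i(y_i-x_i'\theta_m)\Big|. \tag{7}$$
The summands in (7) are independent and centered.

Lemmas 2–4 use Assumption 2. Put $D=\lceil60/\alpha\rceil$, and let $T$ be the matrix with columns
$$T_m=\sum_{k=0}^{D-1}\{\Pi_m(I-\hat\Sigma)\}^k\Pi_m\hat b .$$
Define $T^{-i}$ in the same way from $\hat\Sigma^{-i}$ and $\hat b^{-i}$. These matrices have degree at most $D$.

**Lemma 2.**

1. *$\|T-\hat\Theta1_{\mathcal E_0}\|_F$ and $\|T^{-i}-\hat\Theta^{-i}1_{\mathcal E_0}\|_F$ are $O_*(n^{-19})$.*
2. *$|T_m-\theta_m|=O_*(\sqrt{K/n})$.*
3. *$|U'(T_m-T_m^{-i})|=O_*(1/n)$, uniformly over matrices $U$ that are determined by $S^{-i}$ and satisfy $\|U\|_F\le1$. In particular, $|T_m-T_m^{-i}|=O_*(\sqrt K/n)$ and $|E_i(T_m-T_m^{-i})|=O_*(1/n)$.*

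*Proof.* By (2), $|\hat b-\theta|=O_*(\sqrt{K/n})$. So $\hat b$, $\hat b^{-i}$, $T_m$ and $T_m^{-i}$ are $O_*(1)$. On $\mathcal E_0$, the normal equations read $\hat\theta_m=\Pi_m\hat b+\Pi_m(I-\hat\Sigma)\hat\theta_m$. Iterating gives
$$\hat\theta_m-T_m=\{\Pi_m(I-\hat\Sigma)\}^D\hat\theta_m=O_*(n^{-20}).$$
The same holds with $z_i$ left out. Since $1_{\mathcal E_0^c}=O_*(n^{-20})$, part 1 follows. Part 2 follows from part 1, (7) and (2).

For part 3, put $B=(\Pi_m\hat\Sigma^{-i}\Pi_m)^+1\{\|\hat\Sigma^{-i}-I\|\le1/2\}$. This matrix is determined by $S^{-i}$, and $0\preceq B\preceq2I$. On $\mathcal E_0$, subtracting the two normal equations gives
$$\hat\theta_m-\hat\theta_m^{-i}=\frac{Bx_i(y_i-x_i'\hat\theta_m)}n=\frac{Bx_i(y_i-x_i'B\hat b^{-i})}{n+x_i'Bx_i}.$$
By (5), both $|U'Bx_i|$ and $y_i-x_i'B\hat b^{-i}$ are $O_*(1)$. Together with part 1, this proves the first claim. For the other two, take $U=I/\sqrt K$, and then take $U$ to be the unit vector along $E_i(T_m-T_m^{-i})$ and apply $E_i$. ∎

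We now normalize the weights by a deterministic matrix:
$$H=E(T'T)+\frac{M^2}nI,\qquad Y=TH^{-1/2},\qquad Y^{-i}=T^{-i}H^{-1/2}.$$
Then $E(Y'Y)\preceq I$ and $\|H^{-1/2}\|\le\sqrt n/M$.

**Lemma 3.** *There is a random matrix $W$ with $\|W\|_F=O_*(M/\sqrt n)$ such that*
$$T'T-E(T'T)=H^{1/2}W+W'H^{1/2}. \tag{8}$$
*Moreover, $\|Y\|_F=O_*(\sqrt M)$, $\|Y\|=O_*(1)$ and $\sum_i\|Y-Y^{-i}\|_F^2=O_*(M)$.*

*Proof.* Put $N_i=\Delta_iT=\Delta_i(T-T^{-i})$. For $U$ as in Lemma 2(3),
$$\|U'N_i\|_F=O_*(\sqrt M/n). \tag{9}$$
Taking $U=I/\sqrt K$ and using $K\le n^{1-\alpha}$, we get $\max_i\|N_i\|_F=O_*(\sqrt{M/n})$.

Let $g_i=(E_iY+\frac12\Delta_iY)'N_i$, which has degree at most $2D$. Then
$$T'T=(E_iT)'(E_iT)+H^{1/2}g_i+g_i'H^{1/2},$$
and $\Delta_i$ annihilates the first term. By (1), identity (8) holds with $W=\int_0^1\Psi_g(t)\,dt$.

Fix $p\ge2$, and let $a<\infty$ be the $L^{2p}$ norm of $\|Y\|_F$. Apply (9) with $U=E_iY/\|E_iY\|_F$. By the Cauchy–Schwarz inequality, $\|(E_iY)'N_i\|_F$ has $L^p$ norm at most $Ca\sqrt M/n$. So $(\sum_i\|(E_iY)'N_i\|_F^2)^{1/2}$ has $L^p$ norm at most $Ca\sqrt{M/n}$. Also,
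$$\Big(\sum_i\|(\Delta_iY)'N_i\|_F^2\Big)^{1/2}\le\max_i\|N_i\|_F\Big(\sum_i\|\Delta_iY\|_F^2\Big)^{1/2},$$
and by the second inequality in (2) the right side has $L^p$ norm at most $Ca\sqrt{M/n}$. The first inequality in (2) now gives
$$\big\|\,\|W\|_F\big\|_{L^p}\le Ca\sqrt{M/n}. \tag{10}$$

By (8),
$$Y'Y-E(Y'Y)=WH^{-1/2}+H^{-1/2}W'. \tag{11}$$
By (10), the Frobenius norm of this matrix has $L^p$ norm at most $Ca/\sqrt M$. Taking traces gives $a^2\le M+Ca$, and so $a\le C\sqrt M$. The bounds on $W$ and $\|Y\|$ follow from (10) and (11).

Finally, $Y-Y^{-i}=\Delta_iY+E_i(T-T^{-i})H^{-1/2}$. The squared Frobenius norms of the first terms sum to $O_*(M)$ by (2). Those of the second terms sum to $O_*(1/M)$ by Lemma 2(3). ∎

**Lemma 4.** *Let $q_i=(Y^{-i})'x_i(y_i-x_i'T_M^{-i})$. On $\mathcal E_0$ the following hold.*

1. *$H\preceq4G+\tau(M^2/n)I$ for some nonnegative $\tau=O_*(1)$.*
2. *$H^{-1/2}(\bar s-s)=n^{-1}\sum_i\Delta_iq_i+O_*(\sqrt{MK}/n)=O_*(\sqrt{M/n})$.*
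3. *$\|H^{-1/2}(\bar G-G)H^{-1/2}\|=O_*(n^\eta\sqrt{M/n})$ for every $\eta>0$.*

*Proof.* By (8), every $w$ satisfies
$$|w|_H^2=|Tw|^2+\frac{M^2}n|w|^2-2w'H^{1/2}Ww\le|Tw|^2+\Big(\frac{M^2}n+2\|W\|^2\Big)|w|^2+\frac12|w|_H^2 .$$
Since $|Tw|^2\le2|w|_G^2+2\|T-\hat\Theta\|^2|w|^2$, part 1 follows.

In parts 2 and 3 we may replace $\hat\Theta$ and $\hat\Theta^{-i}$ by $T$ and $T^{-i}$. By Lemma 2(1), the error is $O_*(n^{-15})$. Put $v_i=(Y^{-i})'x_i$. Lemma 3 and (5) show that $v_i$ and $q_i$ are $O_*(\sqrt M)$.

For part 2, we must estimate $n^{-1}\sum_iq_i-Y'(\theta-T_M)$. By (2), $n^{-1}\sum_i\Delta_iq_i=O_*(\sqrt{M/n})$. Since $E_iq_i=(Y^{-i})'(\theta-T_M^{-i})$, the remainder equals
$$\frac1n\sum_i(Y^{-i}-Y)'(\theta-T_M^{-i})+\frac1n\sum_iY'(T_M-T_M^{-i}).$$
By the Cauchy–Schwarz inequality and Lemmas 2 and 3, these two terms are $O_*(\sqrt{MK}/n)$ and $O_*(\sqrt K/n)$.

For part 3, we must estimate $n^{-1}\sum_iv_iv_i'-Y'Y$. Put $h=n^{-1}\sum_i\|Y-Y^{-i}\|_F^2$, which is $O_*(M/n)$. Since $E_i(v_iv_i')=(Y^{-i})'Y^{-i}$,
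$$\Big\|\frac1n\sum_iE_i(v_iv_i')-Y'Y\Big\|\le2\|Y\|\sqrt h+h=O_*(\sqrt{M/n}).$$
Lemma 1 with $d=M$ bounds the remaining term. ∎

**Proof of Theorem 3.1.** *Part 1.* Work on $\mathcal A_\nu\cap\mathcal E_0$. Every $w$ satisfies
$$R(w)\le|\hat\Theta w-\theta|^2\le2|\hat\theta_M-\theta|^2+2|w-\iota|_G^2 .$$
By (7) and $|x_i|^2\le L^2K$, the first term has expectation $O(K/n)$. By (6) and $\hat G\succeq G/2\succeq\nu I/2$,
$$|\hat w-\iota|_G^2\le C(|\kappa|^2+\lambda_n^2)/n^2\le C(MK^2+\lambda_n^2)/n^2. \tag{12}$$
This is $O(K/n)$, which proves the claim for RMMA.

For RJMA, let $Q=\hat\Omega-\bar\Omega$. Its entries are $h_{ii}^m(y_i-x_i'\hat\theta_m)/(1-h_{ii}^m)$, where the leverages satisfy $h_{ii}^m\le2L^2K/n$. So each column of $Q$ has norm at most $CK/\sqrt n$. In particular $\|Q\|^2/n\le CMK^2/n^2\to0$, and $\bar G\succeq G/4$ for large $n$. Moreover,
$$n\bar s=-Q'(y-\hat\Omega\iota)+\bar\Omega'Q\iota ,$$
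and each coordinate of this vector is $O(K)$. By (6), the last bound in (12) also holds for $\bar w$.

*Part 2.* We use the original coordinates. Let $u=(1,\dots,1)'/\sqrt K$, and for $q\in[1,2]$ let $\varrho=q/(K+q)$. Define $P_q$ as a mixture. With probability $1-\varrho$, $x$ is uniform on $\{\pm1\}^K$ and $y=\operatorname{sign}(u'x)$. With probability $\varrho$, $x=\sqrt Ku$ and $y=0$.

Let $c_K$ be the mean of $|u'x|$ under the uniform law. Its fourth moment is at most 3, so $c_K\in[3^{-1/2},1]$. We have
$$\Sigma_q=(1-\varrho)(I+quu'),\qquad E(xy)=(1-\varrho)c_Ku,\qquad\theta=\frac{c_Ku}{1+q}.$$
The eigenvalues of $\Sigma_q$ lie in $[1/2,3]$, so Assumption 1 holds with $L=2$.

Let model 1 use the first $\lceil K/2\rceil$ covariates, and let $u_1$ be the projection of $u$ on these coordinates. Then $\theta_1=c_Ku_1/(1+q|u_1|^2)$ and $|u_1|^2\in[1/2,2/3]$. So $\Theta'\Sigma_q\Theta$ is bounded below, and (7) gives $P(\mathcal A_c)\to1$ for an absolute $c>0$.

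Take $q_0=1$ and $q_1=1+\sqrt{K/n}$. The two values of $\varrho$ differ by at most $(nK)^{-1/2}$, so $\chi^2(P_{q_1},P_{q_0})\le4/n$. The Kullback–Leibler divergence between the two laws of $S$ is therefore at most 4. By the Bretagnolle–Huber inequality, their common part has mass at least $e^{-4}/2$. The event $\mathcal D=\{|\hat\theta_M-c_Ku/2|\le1/100\}$ has $P_{q_0}$-probability tending to one.

Put $v=\hat\Theta\check w$ and
$$\Lambda_q=\hat\theta_M'\{v+q(u'v)u-c_Ku\}.$$
Optimizing the risk along the direction $\hat\theta_M$ shows that, on $\mathcal D$, the excess risk under $P_q$ satisfies
$$R_q\ge\frac{(1-\varrho)^2\Lambda_q^2}{\hat\theta_M'\Sigma_q\hat\theta_M}\ge\frac{\Lambda_q^2}4 .$$
Suppose that $\mathcal D$ holds and $R_{q_0}\le K/n$. Comparison with the weight $\iota$ gives $|v-c_Ku/2|^2\le2K/n+6\cdot10^{-4}$. For large $n$, both $u'v$ and $u'\hat\theta_M$ are then at least $1/4$, so $\Lambda_{q_1}-\Lambda_{q_0}\ge\sqrt{K/n}/16$.

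Thus $\max(R_{q_0},R_{q_1})\ge K/(4096n)$ throughout $\mathcal D$. Integrating against the common part of the two laws proves the claim. ∎

**Proof of Theorem 3.2.** On $\mathcal A_\nu\cap\mathcal E_0$ we have $A\succeq G$ and $A\succeq(\nu+\ell)I$. So Lemma 4(1) gives
$$H\preceq(4+\tau)\beta A. \tag{13}$$
By the rest of Lemma 4, with $\eta=\alpha/4$,
$$|A^{-1/2}(\bar s-s)|=O_*(\sqrt{\beta M/n}),\qquad\omega:=\|A^{-1/2}(\bar G-G)A^{-1/2}\|=O_*(\beta n^{\alpha/4}\sqrt{M/n}).$$
Since $\beta^2M\le n^{1-\alpha}$, we have $\omega=O_*(n^{-\alpha/4})$. Hence
$$\mathcal E=\mathcal E_0\setminus(\mathcal A_\nu\cap\{\omega>1/2\})$$
is overwhelming. From now on we work on $\mathcal A_\nu\cap\mathcal E$, where $\bar A\succeq A/2$.

Put $\delta=w_\lambda-\iota$. Then
$$|\delta|_A^2=F_\lambda(\iota)-F_\lambda(w_\lambda)\le|\hat\theta_M-\theta|^2+\ell=O_*\big((K+\lambda_n)/n\big). \tag{14}$$
Since $\beta(K+\lambda_n)\le n^{1-\alpha}$, it follows that $\omega|\delta|_A=O_*(n^{-\alpha/4}\sqrt{\beta M/n})$. By (6),
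$$\bar A(\bar w-w_\lambda)=\bar s-s-(\bar G-G)\delta. \tag{15}$$
Therefore
$$|\bar w-w_\lambda|_A\le2|A^{-1/2}(\bar s-s)|+2\omega|\delta|_A=O_*(\sqrt{\beta M/n}).$$
The square of the left side is $F_\lambda(\bar w)-\inf F_\lambda$, which proves (3).

If $\nu>0$, let $w^*$ minimize $F(\cdot,S)$. As in (14), $|w^*-\iota|_G\le|\hat\theta_M-\theta|$, so $|w^*|^2=O_*(1+K/(n\nu))$. Since $w_\lambda-w^*=-\ell A^{-1}w^*$,
$$|w_\lambda-w^*|_A^2\le\ell^2|w^*|^2/\nu. \tag{16}$$
Now (4) follows from $R(\bar w)=|\bar w-w^*|_G^2\le2|\bar w-w_\lambda|_A^2+2|w_\lambda-w^*|_A^2$. ∎

**Proof of Theorem 3.3.** After decreasing $\alpha$, Theorem 3.2 applies with $\beta=O(1)$. Let $\mathcal B=\mathcal A_\nu\cap\mathcal E$. Since $P(\mathcal B)\to1$, Lemma 2(1) gives $H\succeq\nu I/2$ for large $n$. By (11) and $E(Y'Y)=I-(M^2/n)H^{-1}$,
$$\|Y'Y-I\|=O_*(M/\sqrt n)=o_*(1). \tag{17}$$
By Lemma 4(3), on $\mathcal B$ both $H^{-1/2}GH^{-1/2}$ and $H^{-1/2}\bar AH^{-1/2}$ equal $I+o_*(1)$ in operator norm. The inverse of the second matrix is $O_*(1)$ by (13), so this inverse also equals $I+o_*(1)$. Then (13)–(16) and Lemma 4 give, on $\mathcal B$,
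$$H^{1/2}(\bar w-w^*)=\frac1n\sum_i\Delta_iq_i+o_*(\sqrt{M/n}).$$

Put $Y_0=\Theta H^{-1/2}$, $r_i=y_i-x_i'\theta$ and $\xi=n^{-1}\sum_iY_0'x_ir_i$. We have $\|Y_0\|_F=O(\sqrt M)$. By Lemma 2, both $\|Y-Y_0\|_F$ and $\|Y^{-i}-Y_0\|_F$ are $O_*(\sqrt{MK/n})$. So (5) gives
$$q_i-Y_0'x_ir_i=(Y^{-i}-Y_0)'x_i(y_i-x_i'T_M^{-i})+Y_0'x_ix_i'(\theta-T_M^{-i})=O_*(\sqrt{MK/n}).$$
Apply (2) to these differences and use $E(x_ir_i)=0$. This gives $n^{-1}\sum_i\Delta_iq_i=\xi+o_*(\sqrt{M/n})$. Hence $R(\bar w)=|\xi|^2+o_*(M/n)$ on $\mathcal B$. Since $\xi=O_*(\sqrt{M/n})$ and $P(\mathcal B)\to1$,
$$nE[R(\bar w)1_{\mathcal B}]=\operatorname{tr}(\Gamma Y_0Y_0')+o(M),\qquad\Gamma=E(r^{*2}x^*x^{*\prime}).$$
Assumption 2 gives $\|\Gamma\|=O(1)$.

Let $\varsigma_1,\dots,\varsigma_M$ be the singular values of $Y_0$. The vector of singular values is 1-Lipschitz for the Frobenius norm, so (17) gives
$$\Big(\sum_k(\varsigma_k-1)^2\Big)^{1/2}\le E\|Y_0-Y\|_F+\sqrt M\,E\|Y'Y-I\|=o(\sqrt M).$$
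Let $\Pi_0$ be the projector on the column space of $\Theta$. It follows that $\Pi_0$ has rank $M-o(M)$, and that $Y_0Y_0'-\Pi_0$ has nuclear norm at most $\sum_k|\varsigma_k^2-1|=o(M)$. Since $d_n=\operatorname{tr}(\Gamma\Pi_0)$, both claims follow. ∎

**Proof of Theorem 3.4.** We use the usual Gaussian prior argument, conditionally on the fitted subspace. In the original coordinates, let $a$ have its first $M-1$ coordinates equal to one and the others zero. Let $u_M$ be the $M$-th coordinate vector, and put
$$\Sigma=I+aa',\qquad\theta^0=\frac a{M-1}+u_M .$$
Then $|\theta^0|_\Sigma^2\le3$. For $m<M$, model $m$ uses covariate $m$ only. The class $\mathcal P_n$ consists of the regressions $y=x'\theta+e$ with independent $x\sim N(0,\Sigma)$ and $e\sim N(0,\sigma^2)$, where $|\theta-\theta^0|_\Sigma\le1/4$. Assumption 2 holds uniformly.

For $m<M$, the population coefficient of model $m$ is $(\Sigma\theta)_m/2\ge(1-\sqrt2/4)/2>0.3$. Also $u_M'\theta\ge3/4$ and $|\theta|\le\sqrt3+1/4<2$. By Lemma 2, on a uniformly overwhelming event the fitted coefficients of the first $M-1$ models are at least $1/4$, while $u_M'\hat\theta_M\ge1/2$ and $|\hat\theta_M|\le2$.

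On this event, let $v=\hat\Theta w$. Its $M$-th coordinate gives $|w_M|\le2|v|$. Its first $M-1$ coordinates give $(\sum_{m<M}w_m^2)^{1/2}\le4(|v|+2|w_M|)\le20|v|$. So $|w|^2\le404|v|_\Sigma^2$, and $\mathcal A_{1/500}$ holds.

Now return to whitened coordinates, and give $\theta$ the prior $N(\theta^0,n^{\alpha/2-1}I)$. Since $K\le n^{1-\alpha}$, the prior gives overwhelming mass to $\mathcal P_n$. The posterior is Gaussian with covariance $(n\hat\Sigma/\sigma^2+n^{1-\alpha/2}I)^{-1}$. With probability tending to one, $\hat\Theta$ has rank $M$ and this covariance is at least $c_nI$, for a deterministic $c_n=(1-o(1))\sigma^2/n$.

Let $\Pi_S$ be the projector on the column space of $\hat\Theta$. It is determined by the data, and $R(\check w)=|\hat\Theta\check w-\Pi_S\theta|^2$. A noncentral chi-square variable is stochastically larger than a central one. So, given such a sample, $R(\check w)$ stochastically dominates $c_n\chi_M^2$. Since $\min(t,1)\ge t-t^2$, the Bayes risk for the loss $\min(R,1)$ is at least
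$$(1-o(1))\{c_nM-c_n^2M(M+2)\}=(1-o(1))\sigma^2M/n .$$
The loss is at most one, so parameters outside $\mathcal P_n$ contribute $o(1/n)$. ∎

**Proof of Theorem 3.5.** *Part 1.* On $\mathcal A_\nu\cap\mathcal E_0$,
$$R(\hat w)\le2|\hat w-\iota|_G^2+2s'G^{-1}s\le2|\hat w-\iota|_G^2+2|s|^2/\nu .$$
The derivation of (12) did not use boundedness, so it controls the first term. With $\zeta_0=n^{-1}\sum_ix_i(y_i-x_i'\theta)$, we have $\hat\theta_M-\theta=\zeta_0+(I-\hat\Sigma)(\hat\theta_M-\theta)$. Therefore
$$-s_m=\theta_m'\zeta_0+\{(I-\hat\Sigma)\theta_m+\hat\theta_m-\theta_m\}'(\hat\theta_M-\theta).$$
By (2) and (7), the first term is $O_*(n^{-1/2})$, and both factors in the second are $O_*(\sqrt{K/n})$. So $|s|^2=O_*(M/n+MK^2/n^2)$.

*Part 2.* Use the design and models of the preceding proof, and let $y=x'\theta^0+x_0+e$. Here $x$, $x_0$ and $e$ are independent, $x_0$ is an omitted $N(0,1)$ covariate, and $e\sim N(0,1)$ is the error. Thus $\sigma^2=1$, while $r^*\sim N(0,2)$. As before, Assumption 2 holds and $\mathcal A_{1/500}$ is overwhelming.

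Work in whitened coordinates, and put $v=\hat\Theta\hat w$. Since $|\kappa|^2\le2K^2$, (12) gives $|v-\hat\theta_M|=O_p(K/n)$ and $\hat w_M=O_p(1)$. The last coordinate of the third equation in (6) is
$$\hat\theta_M'\hat\Sigma(v-\hat\theta_M)=-(K+\lambda_n\hat w_M)/n .$$
Since $\|\hat\Sigma-I\|=o_p(1)$, this gives $\hat\theta_M'(v-\hat\theta_M)=-(1+o_p(1))K/n$.

Given the design, $\hat\theta_M-\theta\sim N(0,2\hat\Sigma^{-1}/n)$. Since $K^2/n\to\infty$,
$$\hat\theta_M'(\hat\theta_M-\theta)=|\hat\theta_M-\theta|^2+O_p(n^{-1/2})=(2+o_p(1))K/n .$$
Adding the two expansions and using $|\hat\theta_M|^2\le3+o_p(1)$, we obtain
$$R(\hat w)\ge\frac{\{\hat\theta_M'(v-\theta)\}^2}{|\hat\theta_M|^2}\ge\Big(\frac13-o_p(1)\Big)\frac{K^2}{n^2}.\qquad∎$$
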